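\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\rk}{\mathop{\bf rk}}
\newcommand{\brk}{\mathop{\underline{\bf rk}}}
\newcommand{\hgt}{\mathop{\bf ht}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fitting Multilevel Factor Models\\ at Nearly Optimal Cost per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the arithmetic cost of an expectation-maximization (EM) iteration for a
multilevel factor model, and of inverting its multilevel low rank (MLR)
covariance matrix. With $n$ features, at most $n$ factors, $N$ samples, MLR-rank
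$r$, and $p$ finest groups, the method of Parshakova, Hastie, and Boyd takes
$O(pnr(r+N)+nr^3)$ operations per iteration and $O(nr^2)$ for the inverse. We
compute the same iterate in $O(nr^{\omega-2+\epsilon}(r+N))$ operations and the
inverse in $O(nr^{\omega-1+\epsilon})$, where $\omega$ is the exponent of matrix
multiplication. We then determine the cost for each individual hierarchy on
which the loading matrix can have full column rank. For an explicit quantity
$\Phi$ formed from the group sizes and ranks, our method takes
$O(\Phi^{1+\epsilon})$ operations, and every exact algorithm needs
$\Omega(\Phi/\log^3 n)$. The lower bound is unconditional, and it holds already
for one evaluation of the log-likelihood.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}
In a multilevel factor model the features are arranged in nested groups, and
each group has latent factors of its own. The number of features is often very
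large, so the cost of fitting limits how fine a hierarchy can be used. The
existing bound for one EM iteration grows with the product of the number of
features and the number of groups.

In this paper we remove the dependence on the number of groups and lower the
dependence on the rank. We also prove that the resulting cost is nearly the
least possible, for each hierarchy that satisfies a natural rank condition.

\subsection{Prior work}
\paragraph{Multilevel factor models.}
The EM algorithm for factor analysis is due to Rubin and Thayer~\cite{RT}, and
MLR matrices were introduced in~\cite{PHDB}. Parshakova, Hastie, and
Boyd~\cite{PHB} showed that the covariance matrix of a multilevel factor model
has an MLR inverse with the same sparsity in its factors. In the notation of
\S\ref{s-model}, they compute it in $O(nr^2+p_{L-1}r_{\max}r^2)$ operations,
where $r_{\max}=\max_l r_l$. Their EM iteration takes
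\begin{equation}\label{e-old}
O(p_{L-1}nr^2+nr^3+p_{L-1}nrN+p_{L-1}r_{\max}r^2+p_{L-1}r^2N)
\end{equation}
operations. This is linear in $n$ when the number $p_{L-1}$ of finest groups is
fixed, and quadratic when their size is fixed.

\paragraph{Sparse factorization.}
The sparsity patterns that arise from a hierarchy are known as homogeneous
chordal patterns. Their triangular matrices are closed under products and
inverses; see Tun\c{c}el and Vandenberghe~\cite{TV}. Multifrontal
methods~\cite{DR} compute Cholesky factors, selected entries of the inverse, and
maximum determinant completions on chordal patterns~\cite{ADV}. Nolan and
Wand~\cite{NW} give selected inversion for multilevel mixed models. We use these
ideas, and with ordinary matrix multiplication our method is essentially an
application of them to the EM iteration.

\paragraph{Fast matrix multiplication.}
Dense inversion reduces to matrix multiplication~\cite{S69}, whose exponent was
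recently shown to satisfy $\omega\le 9/4$~\cite{OAI}; see also~\cite{ABZ}. A
matrix of order $n$ and treewidth $r$ can be factored in about $nr^{\omega-1}$
operations~\cite{GS,Sol}. Applied to the expanded matrix of~\cite{PHB}, this
gives the determinant at that cost. Bounds in terms of treewidth do not
distinguish between hierarchies of the same MLR-rank. Ours do, and they can be
smaller; see \S\ref{s-examples}.

\paragraph{Lower bounds.}
Bounding the cost of an algorithm by a tensor rank goes back to
Strassen~\cite{S73}. Baur and Strassen~\cite{BS} used differentiation to show
that the dense determinant is as hard as matrix multiplication, and
Chen~\cite{Chen} recently used a related argument for verifying matrix products.
We combine this method with results of Bini~\cite{Bini} and
Sch\"onhage~\cite{Sch} on border rank and direct sums. We know of no earlier
lower bound for these problems that accounts for the hierarchy.

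\subsection{Our contribution}
We obtain the following results. In the first two we assume, as in~\cite{PHB},
that there are no more factors than features.
\begin{enumerate}
\item For any hierarchy, we reduce \eqref{e-old} to $O(nr(r+N))$ with ordinary
matrix multiplication, and to $O(nr^{\omega-2+\epsilon}(r+N))$ with fast matrix
multiplication. The iterates are unchanged, and the storage is $O(n(r+N))$.
\item We compute the MLR factors of the inverse in $O(nr^{\omega-1+\epsilon})$
operations. For all $n\ge r\ge3$ we give a hierarchy on which
$\Omega(nr^{\omega-1})$ operations are necessary.
\item We give a finer bound that depends on the hierarchy. Let $M(a,b,c)$ be the
asymptotic rank of the product of an $a\times b$ and a $b\times c$ matrix, and
define
\begin{equation}\label{e-phi}
\Phi(c)=\max_{1\le l\le L-1}\ \sum_{k=1}^{p_l}M(n_{l,k},\,r_l+\cdots+r_{L-1},\,c).
\end{equation}
Whenever the sparsity pattern allows a loading matrix of full column rank, the
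inverse takes $O(\Phi(r)^{1+\epsilon})$ operations and an EM iteration takes
$O(\Phi(r+N)^{1+\epsilon})$.
\item For every such hierarchy we prove the matching lower bounds
$\Omega(\Phi(r)/\log^3n)$ and $\Omega(\Phi(r+N)/\log^3n)$. The second applies to
any algorithm that evaluates the log-likelihood or its gradient, and for
$N\ge r$ also to the parameter update alone.
\end{enumerate}
The precise statements are Theorems~\ref{t-upper} and~\ref{t-lower}.

\section{Multilevel factor model}\label{s-model}
This section recalls the model of~\cite{PHB}, describes it by a forest, and
fixes how operations are counted.

\subsection{Multilevel low rank matrices}
Let $L\ge2$, and let $J_1,\ldots,J_{L-1}$ be partitions of the $n$ features, each
refining the one before. The partition $J_l$ has $p_l$ groups, of sizes
$n_{l,1},\ldots,n_{l,p_l}$. Every group on level $l$ has $r_l$ factors. Levels
of rank zero can be deleted, so we take $r_l\ge1$. The number of factors and the
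MLR-rank are
\[
s=\sum_{l=1}^{L-1}p_lr_l,\qquad r=r_1+\cdots+r_{L-1}+1.
\]
The loading matrix $F\in\reals^{n\times s}$ has one column for each factor, and
this column vanishes outside the factor's group. Level $L$ is a diagonal matrix
$D\succ0$. The covariance is the positive semidefinite (PSD) MLR matrix
\[
\Sigma=FF^T+D,
\]
which is specified by $nr$ numbers. For samples stored in the rows of
$Y\in\reals^{N\times n}$, the Gaussian log-likelihood is
\[
\ell(F,D;Y)=-\frac{nN}{2}\log(2\pi)-\frac N2\log\det\Sigma
-\frac12\Tr(\Sigma^{-1}Y^TY).
\]

\subsection{Forest notation}
We form a forest whose nodes are the features and the factors. Features have
height $0$. Write $r_{l+}=r_l+\cdots+r_{L-1}$, and give the factors of a group
on level $l$ the heights $r_{l+}-r_l+1,\ldots,r_{l+}$. The parent of a node of
height $h<r-1$ is the factor of height $h+1$ whose group contains that feature,
or that factor's group.

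We write $\hgt(u)$ for the height of $u$, and $u\preceq w$ if $w$ is $u$ or an
ancestor of $u$. Two nodes are \emph{comparable} if $u\preceq w$ or
$w\preceq u$. Row $i$ of $F$ is supported on the set $\pi_i$ of factors above
feature $i$.

Let $\cG_h$ be the set of nodes of height $h$. For a factor $v$, let $S_v$ be the
set of nodes strictly below $v$, let $m_v=|S_v|$, and let $n_v$ be the number of
features in $S_v$. The sets $S_v$, $v\in\cG_h$, partition the nodes of height
less than $h$, and each contains a node of every such height. Therefore
\begin{equation}\label{e-m}
m_v\ge h\quad(v\in\cG_h),\qquad \sum_{v\in\cG_h}m_v\le n+s.
\end{equation}

\paragraph{Example.}
Take six features, one group on level $1$ with $r_1=2$, and two groups of three
on level $2$ with $r_2=1$. There are two factors of height $1$, each with three
children. They share a parent of height $2$, whose parent is the root. The root
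has $n_v=6$ and $m_v=9$.

\paragraph{Rank condition.}
The results that involve $\Phi$ assume that
\begin{equation}\label{e-cond}
n_{l,k}\ge r_{l+}\quad\mbox{for all } l,k,
\end{equation}
or equivalently that $n_v\ge\hgt(v)$ for every factor $v$. A downward path from
$v$ gives $\hgt(v)$ columns of $F$ supported on $n_v$ rows. So \eqref{e-cond}
holds whenever some $F$ with the given sparsity has full column rank.

\subsection{Problem setting}
The hierarchy, the ranks, and $N$ are known in advance. The inputs are the
coefficients of $F$ and $D$ and, where it appears, $Y$. We charge one unit for
each input, each output, and each operation on real numbers. Our algorithms use
the four arithmetic operations and $O(n+s)$ square roots and logarithms.

The lower bounds hold for a larger class of algorithms. One operation may test a
sign, or apply any real analytic function to at most two earlier values. The
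algorithm need only be correct on some nonempty open set of inputs, and its cost
is the worst case over that set.

\paragraph{Cost of a matrix product.}
The matrix multiplication tensor $\langle a,b,c\rangle$ is the trilinear form
$\Tr(C^TA^TB)$, where $A$, $B$, and $C$ have sizes $a\times b$, $a\times c$, and
$b\times c$. With $\rk$ denoting tensor rank over the complex numbers, define
\[
M(a,b,c)=\lim_{t\to\infty}\left(\rk\langle a^t,b^t,c^t\rangle\right)^{1/t}.
\]
This function is symmetric and nondecreasing. For positive integers $k$ and $t$
it has the standard properties~\cite[Ch.~14--15]{BCS}
\begin{equation}\label{e-M}
\begin{array}{ll}
ac\le M(a,b,c)\le abc,\qquad & M(ka,b,c)\le kM(a,b,c),\\[2pt]
M(a^t,b^t,c^t)=M(a,b,c)^t,\qquad & M(a,a,a)=a^\omega.
\end{array}
\end{equation}
By monotonicity, \eqref{e-phi} can be written as
\begin{equation}\label{e-phi2}
\Phi(c)=\max_{1\le h\le r-1}\ \sum_{v\in\cG_h}M(n_v,h,c),
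\end{equation}
and in particular $\Phi(c)\ge nc$.

\section{EM algorithm}\label{s-em}
We state the iteration of~\cite[\S4]{PHB} in the form that we will compute.

\subsection{Expectation step}
The expectation step is summarized by the matrices
\[
Z=F^T\Sigma^{-1}Y^T,\qquad V=ZY,\qquad W=N(I-F^T\Sigma^{-1}F)+ZZ^T.
\]
Let $K=I+F^TD^{-1}F\succ0$. The Sherman-Morrison-Woodbury identity and the
matrix determinant lemma give
\begin{equation}\label{e-smw}
\Sigma^{-1}=D^{-1}-D^{-1}FK^{-1}F^TD^{-1},\qquad \det\Sigma=\det D\,\det K.
\end{equation}
Hence $F^T\Sigma^{-1}=K^{-1}F^TD^{-1}$, and
\begin{equation}\label{e-ZW}
Z=K^{-1}F^TD^{-1}Y^T,\qquad W=NK^{-1}+ZZ^T\succ0.
\end{equation}

\subsection{Maximization step}
Define the symmetric matrix, indexed by the nodes of the forest,
\begin{equation}\label{e-C}
C=\begin{bmatrix}Y^TY&V^T\\V&W\end{bmatrix}.
\end{equation}
The updated parameters are $F^+$ and $D^+$. The coefficients $f_i$ in row $i$ of
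$F^+$, and the $i$th diagonal entry of $D^+$, are
\begin{equation}\label{e-mstep}
f_i=C_{\pi_i\pi_i}^{-1}C_{\pi_ii},\qquad
D^+_{ii}=\frac1N\left(C_{ii}-f_i^TC_{\pi_ii}\right).
\end{equation}
Only entries of $C$ at comparable pairs appear here. By an \emph{EM iteration}
we mean the computation of $F^+$, $D^+$, and $\ell(F,D;Y)$. The last of these is
used in the stopping rule of~\cite{PHB}.

\section{Efficient computation}\label{s-upper}
By \emph{inversion} we mean the computation of $\log\det\Sigma$ and of a matrix
$H$, with the sparsity of $F$, such that $\Sigma^{-1}=D^{-1}-HH^T$. This section
proves the following bounds.

\begin{theorem}\label{t-upper}
Fix $\theta\in(\omega,3]$ and $\epsilon>0$. Let $c=r$ for inversion, and $c=r+N$
for an EM iteration.
\begin{enumerate}
\item[(a)] For every hierarchy and rank allocation, each task can be done with
$O((n+s)r^{\theta-2}c)$ operations and $O((n+s)c)$ storage. For $\theta=3$,
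ordinary matrix multiplication suffices.
\item[(b)] If \eqref{e-cond} holds, each task can be done with
$O(\Phi(c)^{1+\epsilon})$ operations.
\end{enumerate}
The constants depend only on $\theta$ in (a), and only on $\epsilon$ in (b).
\end{theorem}

The two parts use one algorithm with different routines for dense products. We
set
\begin{equation}\label{e-mu}
\mu(a,b,c)=abc\,\min\{a,b,c\}^{\theta-3}
\qquad\mbox{or}\qquad
\mu(a,b,c)=(abc)^\epsilon M(a,b,c),
\end{equation}
for (a) and (b) respectively. Either function is symmetric, nondecreasing, and
at least $ac$, and it grows by a bounded factor when an argument is doubled. By
Lemma~\ref{l-dense}, a dense product with dimensions $a,b,c$ costs
$O(\mu(a,b,c))$. Factoring or inverting a positive definite matrix of order $b$
costs $O(\mu(b,b,b))$.

\subsection{Inverse of PSD MLR}
\subsubsection{Properties of structured matrices}
For $2\le t\le r$, let $\cA_t$ be the set of square matrices $X$, indexed by the
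nodes of height less than $t$, such that $X_{uw}=0$ unless $u\preceq w$. Let
$\Pi$ be the map that keeps the entries with $u\preceq w$ and sets the others to
zero. We pad matrices with zeros when needed, so that for example $F\in\cA_r$.

We split the factors into \emph{bands} according to height. For each power of
two $h=1,2,4,\ldots$ less than $t$, band $h$ consists of the nodes with heights
in $[h,\min\{2h,t\})$. For $v\in\cG_h$, let $P_v$ be the path formed by $v$ and
its ancestors in this band, so $|P_v|\le h$. Different paths may overlap. Define
\[
T(t,c)=\sum_{\substack{h=1,2,4,\ldots\\h<t}}\ \sum_{v\in\cG_h}\mu(m_v,h,c).
\]

\begin{remark}\label{r-prod}
Lemmas~\ref{l-prod} and~\ref{l-closed} establish the following for
$X,X'\in\cA_t$ and dense matrices $B,B'$ with $c$ columns.
\begin{enumerate}
\item Each of $XB$, $X^TB$, and $\Pi(B{B'}^T)$ costs $O(T(t,c))$.
\item We have $XX'\in\cA_t$, and $X^TX'$ vanishes at incomparable pairs.
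\item Each of $XX'$, $X^TX'$, and $\Pi(X{X'}^T)$ costs $O(T(t,t))$.
\end{enumerate}
\end{remark}

\subsubsection{Computing the inverse}\label{s-inv}
By Remark~\ref{r-prod}, $K$ vanishes at incomparable pairs and costs
$O(T(r,r))$ to form. We will compute $R$, $R^{-1}$, and a diagonal
$\Lambda\succ0$ with
\[
K=R^T\Lambda R,\qquad R,\ R^{-1}\in\cA_r,
\]
where $R$ is indexed by the factors and has unit diagonal.

\paragraph{Recursive factorization.}
Consider the principal submatrix of $K$ on the factors of height less than $t$,
starting with $t=r$. Let $h$ be the largest power of two less than $t$. The
subscript $1$ refers to band $h$, and the subscript $0$ to the factors below it.
If $h=1$ there are no such factors, and we run only steps 3 and 4, with
$K'=K_{11}$.
\begin{enumerate}
\item Recursively, with $h$ in place of $t$, compute
$K_{00}=R_{00}^T\Lambda_0R_{00}$ and $R_{00}^{-1}$.

\item Form
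\[
R_{01}=\Lambda_0^{-1}R_{00}^{-T}K_{01},\qquad
K'=K_{11}-R_{01}^T\Lambda_0R_{01}.
\]
By Remark~\ref{r-prod} both vanish at incomparable pairs and cost $O(T(t,t))$.
The rows of $R_{01}$ have smaller height than its columns, so $R_{01}\in\cA_t$.
The matrix $K'$ is a Schur complement, so it is positive definite.

\item Factor $K'=R_{11}^T\Lambda_1R_{11}$ with $R_{11}\in\cA_t$. By
Lemma~\ref{l-band} this costs $O(|\cG_h|\,\mu(h,h,h))$, which is $O(T(t,t))$ by
\eqref{e-m}.

\item Compute $R_{11}^{-1}\in\cA_t$, at the same cost, by the same lemma.

\item Assemble $\Lambda$ from $\Lambda_0$ and $\Lambda_1$, and form, in
$O(T(t,t))$ operations,
\begin{equation}\label{e-block}
R=\begin{bmatrix}R_{00}&R_{01}\\0&R_{11}\end{bmatrix},\qquad
R^{-1}=\begin{bmatrix}R_{00}^{-1}&-R_{00}^{-1}R_{01}R_{11}^{-1}\\
0&R_{11}^{-1}\end{bmatrix}.
\end{equation}
\end{enumerate}
There is one recursive call, so the whole factorization costs $O(T^\star)$,
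where
\[
T^\star=T(r,r)+\sum_{\substack{t=2,4,8,\ldots\\t<r}}T(t,t).
\]

\paragraph{Factors of the inverse.}
Let
\[
U=R^{-1}\Lambda^{-1/2},\qquad H=D^{-1}FU.
\]
Then $K^{-1}=UU^T$, and \eqref{e-smw} gives $\Sigma^{-1}=D^{-1}-HH^T$. The matrix
$H$ is a product in $\cA_r$, with rows indexed by features and columns by
factors. Thus it has the sparsity of $F$ and costs $O(T(r,r))$.

\paragraph{Determinant.}
With the factors ordered by increasing height, $R$ is unit upper triangular.
Hence $\log\det\Sigma=\log\det D+\log\det\Lambda$, and inversion costs
$O(T^\star)$ in all. We also obtain the factorization of the expanded matrix
studied in~\cite{PHB}, since
\[
\begin{bmatrix}D&F\\F^T&-I\end{bmatrix}
=\begin{bmatrix}I&D^{-1}F\\0&R\end{bmatrix}^T
\begin{bmatrix}D&0\\0&-\Lambda\end{bmatrix}
\begin{bmatrix}I&D^{-1}F\\0&R\end{bmatrix}.
\]

\subsection{EM iteration}
\subsubsection{Computing the expectation step}
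We compute $H^TY^T$ and then $Z=U(H^TY^T)$. By \eqref{e-ZW} and \eqref{e-C}, the
entries of $C$ that we need are
\[
\Pi(C)=\Pi\left(\begin{bmatrix}Y^T\\Z\end{bmatrix}
\begin{bmatrix}Y^T\\Z\end{bmatrix}^T\right)+N\,\Pi(UU^T).
\]
The log-likelihood follows from the determinant and
\[
\Tr(\Sigma^{-1}Y^TY)=\|D^{-1/2}Y^T\|_F^2-\|H^TY^T\|_F^2.
\]
By Remark~\ref{r-prod}, all of this costs $O(T(r,r+N))$.

\subsubsection{Computing the maximization step}
The $n$ linear systems in \eqref{e-mstep} share their upper blocks. We eliminate
these one band at a time, as in the partial regression of Frisch and
Waugh~\cite{FW}.

The recursion receives $\Pi(C)$ for a symmetric matrix $C$ on the nodes of height
less than $t$. Here $\pi_i$ is restricted to those heights, and
$C_{\pi_i\pi_i}\succ0$ for each feature $i$. It returns all the vectors
$C_{\pi_i\pi_i}^{-1}C_{\pi_ii}$. Let $h$ be the largest power of two less than
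$t$. For $v\in\cG_h$ define
\[
\Gamma_v=C_{S_vP_v}C_{P_vP_v}^{-1},\qquad
C'_v=C_{S_vS_v}-\Gamma_vC_{P_vS_v}.
\]
For a feature $i\in S_v$ we have $\pi_i=\pi_i'\cup P_v$, with
$\pi_i'\subseteq S_v$. Block elimination shows that the corresponding parts
$x_i$ and $y_i$ of the solution satisfy
\begin{equation}\label{e-fw}
(C'_v)_{\pi_i'\pi_i'}\,x_i=(C'_v)_{\pi_i'i},\qquad
y_i^T=(\Gamma_v)_{i,:}-x_i^T(\Gamma_v)_{\pi_i',:}.
\end{equation}
The matrix in the first equation is a Schur complement of $C_{\pi_i\pi_i}$, so it
is positive definite. This leads to the following steps.
\begin{enumerate}
\item Compute each $\Gamma_v$ in $O(\mu(m_v,h,h))$ operations. This uses only
comparable pairs. Stack the $\Gamma_v$ vertically into $\Gamma$, and the
$C_{S_vP_v}$ into $B$, with columns ordered by height. If $h=1$, return the rows
of $\Gamma$.

\item Let $C'$ be block diagonal with blocks $C'_v$, and let $C_{00}$ be the part
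of $C$ on the nodes of height less than $h$. Two comparable nodes of these
heights lie in the same $S_v$, so
\[
\Pi(C')=\Pi(C_{00})-\Pi(\Gamma B^T).
\]
Compute this in $O(T(h,h))$ operations.

\item Apply the recursion to $\Pi(C')$ to obtain the $x_i$. Place them in the
feature rows of a matrix $X\in\cA_h$ whose other rows are zero.

\item Compute $\Gamma-X\Gamma$ in $O(T(h,h))$ operations. By \eqref{e-fw}, its
feature rows are the $y_i^T$.
\end{enumerate}
Apart from the recursive call these steps cost $O(T(t,t))$. Thus $F^+$ costs
$O(T^\star)$, and $D^+$ then costs $O(nr)$.

\subsection{Total complexity}
Both tasks in Theorem~\ref{t-upper} cost $O(T^\star+T(r,c))$. We bound this for
the two choices of $\mu$.

\paragraph{Arbitrary hierarchy.}
Take the first choice, and let $c\ge t$. By \eqref{e-m} the smallest argument of
$\mu(m_v,h,c)$ is $h$. Since $\theta>2$, we get
\[
T(t,c)\le(n+s)c\sum_{\substack{h=1,2,4,\ldots\\h<t}}h^{\theta-2}
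=O((n+s)t^{\theta-2}c).
\]
The sum defining $T^\star$ is then bounded by a geometric series, which gives the
operation count in (a).

For the storage, each call with parameter $t$ keeps a bounded number of arrays
of size at most $(n+s)t$, and the values of $t$ sum to $O(r)$. The expectation
step adds $O((n+s)N)$. Dense blocks are processed one at a time, with workspace
proportional to their size. This proves (a).

\paragraph{Under the rank condition.}
Take the second choice. By \eqref{e-cond}, a factor $v$ has at most $n_v/j$
descendants of height $j\ge1$. Hence $m_v\le\lambda n_v$, where
$\lambda=\lceil2+\ln r\rceil$. By \eqref{e-M} and \eqref{e-phi2},
\[
\sum_{v\in\cG_h}\mu(m_v,h,c)\le\lambda(\lambda nrc)^\epsilon\,\Phi(c).
\]
There are $O(\lambda)$ bands and $O(\lambda)$ terms in $T^\star$, and $r\le c$.
So the total cost is
\[
O\left(\lambda^3(\lambda nrc)^\epsilon\Phi(c)\right)
=O\left((nc)^{4\epsilon}\Phi(c)\right)=O\left(\Phi(c)^{1+4\epsilon}\right).
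\]
Replacing $\epsilon$ by $\epsilon/4$ proves (b).

\section{Lower bounds}\label{s-lower}
We now show that $\Phi$ also bounds the cost from below. Let
$\kappa=\lfloor\log_2n\rfloor+1$.

\begin{theorem}\label{t-lower}
For every hierarchy and rank allocation satisfying \eqref{e-cond}, the following
hold with absolute constants.
\begin{enumerate}
\item[(a)] Computing any one of $\det\Sigma$, the diagonal of $\Sigma^{-1}$, or
an MLR representation of $\Sigma^{-1}$ costs $\Omega(\Phi(r)/\kappa^3)$.
\item[(b)] Computing $\ell(F,D;Y)$, or its gradient in the coefficients of $F$,
costs $\Omega(\Phi(r+N)/\kappa^3)$. In particular, so does an EM iteration.
\item[(c)] Computing $F^+$ alone costs $\Omega(\Phi(N)/\kappa^3)$, which is
$\Omega(\Phi(r+N)/\kappa^3)$ for $N\ge r$.
\end{enumerate}
Moreover, for all $n\ge r\ge3$ there is a model with $L=3$ and $s\le n$ for which
each problem in (a) costs $\Omega(nr^{\omega-1})$.
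\end{theorem}

The proof has three steps. We reduce each problem to a quartic polynomial. We
then show that disjoint dense blocks of $F$ give independent matrix products in
its third derivative. Finally we find enough such blocks in every hierarchy.

\subsection{Reduction to a quartic}
Suppose one of the problems is solved at cost $\tau$. Since inputs and outputs
are counted, we can then compute one of the scalar functions $f$ in the table
below at cost $O(\tau)$. Each $f$ is real analytic on the connected set where
$D\succ0$. At $D=I$, each is an even function of $(F,Y)$, and its Taylor term of
degree four at the origin is
\[
g(F,Y)=\alpha\|F^TF\|_F^2+\beta\|YF\|_F^2,
\]
with the following coefficients.
\[
\begin{array}{c|ccccc}
f&\log\det\Sigma&\Tr\Sigma^{-1}&\ell&\Tr(F^T\nabla_F\ell)&\Tr(F^TF^+)\\\hline
\alpha&-1/2&1&N/4&N&0\\
\beta&0&0&1/2&1&1/N
\end{array}
\]
The first three columns follow from the power series of $\log\det(I+FF^T)$ and
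$(I+FF^T)^{-1}$. The fourth follows from the third by Euler's identity. For the
fifth, $V$ is odd with lowest term $F^TY^TY$, and $W$ is even with constant term
$NI$. So $F^+$ is odd, and its lowest term is $Y^TYF/N$ restricted to the
sparsity pattern of $F$.

Let $\brk$ denote border rank, which is reviewed in \S\ref{a-tensor}.
Lemma~\ref{l-deriv} gives $\brk\nabla^3f=O(\tau)$ at every point. Now fix $D=I$
and differentiate only in $x=(F,Y)$. Since $f$ is even,
$\delta^{-1}\nabla^3f(\delta x)\to\nabla^3g(x)$ as $\delta\to0$. A bound on
border rank is preserved by restriction, scaling, and limits. Therefore
\begin{equation}\label{e-quartic}
\brk\nabla^3g(x)=O(\tau)\quad\mbox{for every }x.
\end{equation}

\subsection{Independent matrix products}
For positive integers $q,a,b$, a \emph{$(q,a,b)$-packing} consists of disjoint
sets $I_1,\ldots,I_q$ of $a+b$ features each, and disjoint sets $Q_1,\ldots,Q_q$
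of $b$ factors each. We require that every factor in $Q_k$ lie above every
feature in $I_k$, and have height at most $(r-1)/2$. We show that such a packing
implies
\begin{equation}\label{e-pack}
\tau=\Omega(qM(a,b,r))\ \mbox{ if }\alpha\ne0,\qquad
\tau=\Omega(qM(a,b,N))\ \mbox{ if }\beta\ne0.
\end{equation}

For an integer $d$ chosen below, take variable matrices
$A_k\in\reals^{a\times b}$, $B_k\in\reals^{a\times d}$, and
$C_k\in\reals^{b\times d}$, and let
\[
X_k=\begin{bmatrix}I\\A_k\end{bmatrix}\in\reals^{(a+b)\times b},\qquad
E_k=\begin{bmatrix}C_k\\B_k\end{bmatrix}\in\reals^{(a+b)\times d}.
\]
Since $X_k^TE_k=C_k+A_k^TB_k$, the part of $\sum_k\|X_k^TE_k\|_F^2$ that is
linear in each of $A$, $B$, and $C$ is
\begin{equation}\label{e-tri}
2\sum_{k=1}^q\Tr(C_k^TA_k^TB_k).
\end{equation}
This is a multiple of $q\odot\langle a,b,d\rangle$, the direct sum of $q$ copies
of $\langle a,b,d\rangle$.

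\paragraph{Case $\beta\ne0$.}
Take $d=N$. Put $X_k$ in the block $I_k\times Q_k$ of $F$, put $E_k$ in the rows
$I_k$ of $Y^T$, and set all other entries to zero. Then
$\|YF\|_F^2=\sum_k\|X_k^TE_k\|_F^2$, while $\|F^TF\|_F^2$ depends only on $A$.

\paragraph{Case $\alpha\ne0$.}
Take $d=\lceil(r-1)/2\rceil\ge r/3$ and $Y=0$. Split $F$ into the columns $F'$ of
height at most $(r-1)/2$ and the remaining columns $F''$. The features in $I_k$
have the same $d$ ancestors among the columns of $F''$. Put $E_k$ in that block
of $F''$, put $X_k$ in the block $I_k\times Q_k$ of $F'$, and set all other
entries to zero. Then
\[
\|F^TF\|_F^2=\|{F'}^TF'\|_F^2+2\sum_{k=1}^q\|X_k^TE_k\|_F^2+\|{F''}^TF''\|_F^2.
\]
The first term depends only on $A$, and the last does not depend on $A$.

\medskip
In both cases, evaluate $\nabla^3g$ at the point $A=B=C=0$, and restrict its
three arguments to the directions of $A$, $B$, and $C$. The result is a nonzero
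multiple of \eqref{e-tri}, whose border rank is at least $qM(a,b,d)$ by
Lemma~\ref{l-sum}. Together with \eqref{e-quartic} and \eqref{e-M}, this proves
\eqref{e-pack}.

\subsection{Finding a packing}
Fix $c\ge1$. We show that either $\Phi(c)\le(2\kappa+4)nc$, or there is a packing
with
\begin{equation}\label{e-good}
qM(a,b,c)\ge\frac{\Phi(c)}{32\kappa^2(\kappa+2)}.
\end{equation}
The groups in \eqref{e-phi2} may split at every height, so they need not give
dense blocks themselves. However, group sizes can double only a few times along
a path, as in the heavy path decomposition~\cite{ST}.

Let $h$ attain the maximum in \eqref{e-phi2}, and let
$b=\lfloor h/(2\kappa+4)\rfloor$. If $b=0$, then
$\Phi(c)\le nhc\le(2\kappa+4)nc$. So assume $b\ge1$, which gives
$\lceil h/b\rceil\le4(\kappa+2)$. Define the heights
\[
t_j=(j+2)b\le h/2,\qquad j=0,\ldots,\kappa.
\]

\paragraph{Labels.}
For a feature $i$, let $\nu_t(i)$ be the number of features below its ancestor of
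height $t$. Give $i$ the weight
\[
w_i=M(\nu_h(i),h,c)/\nu_h(i),
\]
so that $\sum_iw_i=\Phi(c)$. Since $1\le\nu_t(i)\le n<2^\kappa$, there is a
$j\in\{0,\ldots,\kappa-1\}$ with
\begin{equation}\label{e-heavy}
\nu_{t_{j+1}}(i)<2\nu_{t_j}(i).
\end{equation}
Choose one such $j$, and label $i$ by the pair
$(j,\lfloor\log_2\nu_{t_j}(i)\rfloor)$. There are at most $\kappa^2$ labels. So
for some label $(j,e)$, the set $\mathcal I$ of features with that label has
weight at least $\Phi(c)/\kappa^2$.

\paragraph{Blocks.}
Let $v_1,\ldots,v_q$ be the distinct ancestors of height $t_j$ of the features in
$\mathcal I$. Let $Q_k$ consist of the $b$ ancestors of $v_k$ with heights
$t_j+1,\ldots,t_{j+1}$. If two of these sets met, they would have the same top
node. By \eqref{e-heavy}, two distinct nodes $v_k$ would then each have more than
half of the features below that node, which is impossible. So the $Q_k$ are
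disjoint.

Let $m=\min_kn_{v_k}$, let $I_k$ be any $m$ features below $v_k$, and let
$a=m-b$. By \eqref{e-cond} we have $m\ge t_j\ge2b$, so $a\ge m/2$. These sets
form a $(q,a,b)$-packing.

\paragraph{Weight.}
All the $n_{v_k}$ lie in $[2^e,2^{e+1})$, so $|\mathcal I|\le2mq\le4aq$. For
$i\in\mathcal I$ we have $\nu_h(i)\ge a$, and \eqref{e-M} gives
\[
w_i\le\frac{\lceil\nu_h(i)/a\rceil\,\lceil h/b\rceil}{\nu_h(i)}M(a,b,c)
\le\frac{8(\kappa+2)}{a}M(a,b,c).
\]
Summing over $\mathcal I$ yields $\Phi(c)/\kappa^2\le32(\kappa+2)qM(a,b,c)$,
which is \eqref{e-good}.

\subsection{Combining the bounds}
Take $c=r$ if $\alpha\ne0$, or $c=N$ if $\beta\ne0$. In either case there are at
least $nc$ inputs, so $\tau\ge nc$. If $\Phi(c)\le(2\kappa+4)nc$, this already
gives $\tau=\Omega(\Phi(c)/\kappa^3)$. Otherwise the same bound follows from
\eqref{e-pack} and \eqref{e-good}. By \eqref{e-M} we also have
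$\Phi(r+N)\le2\Phi(\max\{r,N\})$. Parts (a), (b), and (c) of
Theorem~\ref{t-lower} now follow from the table.

For the last statement, let $b=\lfloor(r-1)/2\rfloor\ge r/4$ and
$q=\lfloor n/(2b)\rfloor\ge n/(4b)$. Take one group on level $1$, with
$r_1=r-1-b$, and $q$ groups of at least $2b$ features on level $2$, with $r_2=b$.
Then $s\le r/2+n/2\le n$. The second level gives a $(q,b,b)$-packing, so
\eqref{e-pack} yields $\tau=\Omega(qb^\omega)=\Omega(nr^{\omega-1})$.

\section{Examples}\label{s-examples}
We evaluate the bounds on three families of models.

\paragraph{Many small groups.}
Fix $r$, $N$, and the size of the finest groups, and let $n$ grow. Then
$p_{L-1}$ is proportional to $n$, and \eqref{e-old} is quadratic in $n$. The
bound of Theorem~\ref{t-upper} is linear in $n$, with ordinary matrix
multiplication.

\paragraph{Large groups.}
Suppose that $N\ge r^2$ and that every group has at least $r^2$ features. Recent
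bounds for rectangular products give $M(r^2,r,r^2)=r^4$~\cite{Uzn,ABZ}. By
\eqref{e-M} we get $\Phi(r+N)\le4n(r+N)$. An iteration therefore costs
$O((nN)^{1+\epsilon})$, which is almost the cost of reading the data.

\paragraph{Effect of the rank allocation.}
Let $r=2b+1$ and $L=3$, with one group on level $1$ and groups of size $2b$ on
level $2$. If $r_1=r_2=b$, then $\Phi(r)=\Theta(nr^{\omega-1})$. If $r_1=2b-1$
and $r_2=1$, then $\Phi(r)=M(n,r-1,r)$. Lotti and Romani~\cite{LR} showed that
for each $\delta>0$ there is a $k$ with $M(r^k,r,r)\le r^{k+1+\delta}$. So the
second allocation has $\Phi(r)=O(nr^{1+\delta})$ once $n\ge r^k$. The two models
have the same hierarchy and MLR-rank, and their expanded matrices have the same
treewidth. Unless $\omega=2$, their costs of inversion have different exponents.

\section{Conclusion}
We have determined the cost of inverting a PSD MLR covariance matrix, and of an
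EM iteration, up to a factor $\Phi^{o(1)}$ for every model satisfying
\eqref{e-cond}. To this accuracy, a whole iteration costs the same as one
evaluation of the log-likelihood. The result holds whatever the exponents of
matrix multiplication turn out to be. Models that violate \eqref{e-cond} are
covered by Theorem~\ref{t-upper}(a), but we do not determine their individual
cost.

All bounds count exact operations, and we have not studied rounding errors or
measured running times. The lower bounds concern a single iteration that
receives $Y$ as input. They leave open what can be saved by approximation, or by
sharing work between iterations.

\begin{thebibliography}{99}
\bibitem{ABZ} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices
via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{ADV} M.~Andersen, J.~Dahl, and L.~Vandenberghe. Logarithmic barriers for
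sparse matrix cones. \emph{Optim. Methods Softw.}, 28, 2013.
\bibitem{BS} W.~Baur and V.~Strassen. The complexity of partial derivatives.
\emph{Theoret. Comput. Sci.}, 22, 1983.
\bibitem{Bini} D.~Bini. Relations between exact and approximate bilinear
algorithms. Applications. \emph{Calcolo}, 17, 1980.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic
Complexity Theory}. Springer, 1997.
\bibitem{Chen} X.~Chen. Deterministic verification and computation of real matrix
products have the same arithmetic exponent. arXiv:2611.34814, 2026.
\bibitem{DR} I.~Duff and J.~Reid. The multifrontal solution of indefinite sparse
symmetric linear equations. \emph{ACM Trans. Math. Software}, 9, 1983.
\bibitem{FW} R.~Frisch and F.~Waugh. Partial time regressions as compared with
individual trends. \emph{Econometrica}, 1, 1933.
\bibitem{GS} Y.~Gu and Z.~Song. A faster small treewidth SDP solver.
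arXiv:2211.06033, 2022.
\bibitem{LR} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular
matrix multiplication. \emph{Theoret. Comput. Sci.}, 23, 1983.
\bibitem{NW} T.~Nolan and M.~Wand. Solutions to multilevel sparse matrix
problems. arXiv:1903.03089, 2019.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication
exponent. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{PHB} T.~Parshakova, T.~Hastie, and S.~Boyd. Fitting multilevel factor
models. arXiv:2409.12067, 2024.
\bibitem{PHDB} T.~Parshakova, T.~Hastie, E.~Darve, and S.~Boyd. Factor fitting,
rank allocation, and partitioning in multilevel low rank matrices.
arXiv:2310.19214, 2023.
\bibitem{RT} D.~Rubin and D.~Thayer. EM algorithms for ML factor analysis.
\emph{Psychometrika}, 47, 1982.
\bibitem{Sch} A.~Sch\"onhage. Partial and total matrix multiplication.
\emph{SIAM J. Comput.}, 10, 1981.
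\bibitem{ST} D.~Sleator and R.~Tarjan. A data structure for dynamic trees.
\emph{J. Comput. System Sci.}, 26, 1983.
\bibitem{Sol} E.~Solomonik. Sparse LDL, LU, and inverse butterfly factorization
via tree decomposition. arXiv:2504.20305, 2025.
\bibitem{S69} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer.
Math.}, 13, 1969.
\bibitem{S73} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew.
Math.}, 264, 1973.
\bibitem{TV} L.~Tun\c{c}el and L.~Vandenberghe. Linear optimization over
homogeneous matrix cones. \emph{Acta Numerica}, 32, 2023.
\bibitem{Uzn} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial
products. arXiv:2610.10494, 2026.
\end{thebibliography}

\clearpage
\appendix

\section{Auxiliary derivations}
\subsection{Dense matrices}
The next lemma is standard. We include a proof because we need its constants to
be uniform over all shapes.

\begin{lemma}\label{l-dense}
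For either choice in \eqref{e-mu}, an $a\times b$ and a $b\times c$ matrix can be
multiplied in $O(\mu(a,b,c))$ operations. In $O(\mu(b,b,b))$ operations we can
invert a unit upper triangular matrix of order $b$. At the same cost we can
factor a positive definite matrix of order $b$ as $R^T\Lambda R$, with $R$ unit
upper triangular and $\Lambda$ diagonal, and invert it.
\end{lemma}
\begin{proof}
Complex arithmetic can be simulated with a constant overhead. For the first
choice, cut the matrices into square blocks of order $\min\{a,b,c\}$, and use a
recursive algorithm with exponent $\theta$. Its workspace is proportional to the
size of a block.

For the second choice, assume $abc\ge2$. Fix an integer $k\ge4/\epsilon$, and let
$t=\lceil\log_2(abc)/k\rceil$. Let $a_0\ge1$ be the least power of two with
$a_0^t\ge a$. Then $a_0\le2^k$ and $a_0^t\le2^ta$. Define $b_0$ and $c_0$ in the
same way, and let $M_0=M(a_0,b_0,c_0)$. Choose $j$, depending only on
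$(a_0,b_0,c_0)$, with
\[
\rho=\rk\langle a_0^j,b_0^j,c_0^j\rangle\le(3M_0/2)^j.
\]
Apply the corresponding bilinear algorithm recursively to depth
$\lceil t/j\rceil$, padding with zeros. Each of its three base matrices has at
most $\rho$ entries, so each level of the recursion costs
$O(\rho^{\lceil t/j\rceil})$. The total is $O(2^tM_0^t)$. The constant depends
only on $k$, since there are finitely many triples $(a_0,b_0,c_0)$. By
\eqref{e-M},
\[
2^tM_0^t\le16^tM(a,b,c)\le16(abc)^\epsilon M(a,b,c).
\]

For factorization and inversion, split the indices into halves and use the block
formulas of \S\ref{s-inv}. This takes two calls of half the order and a bounded
number of products. Since $\mu(b,b,b)$ is a fixed power of $b$ with exponent
greater than $2$, the cost is $O(\mu(b,b,b))$.
\end{proof}

\subsection{Structured products}
\begin{lemma}\label{l-prod}
For $X\in\cA_t$ and dense matrices $B,B'$ with $c$ columns, each of $XB$, $X^TB$,
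and $\Pi(B{B'}^T)$ costs $O(T(t,c))$.
\end{lemma}
\begin{proof}
Let $u\preceq w$, where $w$ is a factor in band $h$. If $\hgt(u)<h$, let $v$ be
the ancestor of $u$ in $\cG_h$. Otherwise choose any $v\in\cG_h$ with
$v\preceq u$. In both cases $(u,w)$ lies in the block $(S_v\cup P_v)\times P_v$.
So these blocks cover the pattern of $\cA_t$, except for the diagonal entries at
the features. By \eqref{e-m}, the block of $v$ has at most $2m_v$ rows and $h$
columns.

Assign each covered pair to one block that contains it. This writes $X$ as a
diagonal matrix on the features plus one dense block for each $v$. We multiply
each block, or its transpose, by the corresponding rows of $B$, and add the
results. For $\Pi(B{B'}^T)$ we compute each block of $B{B'}^T$ and keep the
entries assigned to it. In every case the block of $v$ costs $O(\mu(m_v,h,c))$.
The diagonal entries at the features cost $O(nc)$, and band $1$ alone contributes
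at least $nc$ to $T(t,c)$.
\end{proof}

\begin{lemma}\label{l-closed}
Let $X,X'\in\cA_t$. Then $XX'\in\cA_t$, and $X^TX'$ vanishes at incomparable
pairs. Each of $XX'$, $X^TX'$, and $\Pi(X{X'}^T)$ costs $O(T(t,t))$.
\end{lemma}
\begin{proof}
The first claim holds because $\preceq$ is transitive. The second holds because
two nodes above a common node are comparable.

For the cost we use a compressed form, like that of~\cite{PHB}. Let $\bar X$ have
columns indexed by the heights $0,\ldots,t-1$. Set $\bar X_{u,\hgt(w)}=X_{uw}$
for $u\preceq w$, and $\bar X_{uj}=0$ for $j<\hgt(u)$. Define $\bar X'$ likewise.
For $u\preceq w$ we have
\begin{align*}
(XX')_{uw}&=\sum_{u\preceq x\preceq w}X_{ux}X'_{xw}=(X\bar X')_{u,\hgt(w)},\\
(X^TX')_{uw}&=\sum_{x\preceq u}X_{xu}X'_{xw}=(X^T\bar X')_{u,\hgt(w)},\\
(X{X'}^T)_{uw}&=\sum_{x\succeq w}X_{ux}X'_{wx}=(\bar X(\bar X')^T)_{uw}.
\end{align*}
Now apply Lemma~\ref{l-prod} with $c=t$. The entries of $X^TX'$ with $w\preceq u$
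are obtained by exchanging $X$ and $X'$.
\end{proof}

\subsection{Factorization within a band}
The following is the multifrontal method~\cite{DR}, with the paths $P_v$ as
fronts.

\begin{lemma}\label{l-band}
Let $K'\succ0$ be indexed by band $h$ and vanish at incomparable pairs. Then
$K'=R^T\Lambda R$, where $\Lambda\succ0$ is diagonal, $R$ has unit diagonal, and
$R,R^{-1}\in\cA_t$. These matrices can be computed in $O(|\cG_h|\,\mu(h,h,h))$
operations.
\end{lemma}
\begin{proof}
List the paths $P_v$, $v\in\cG_h$, in depth-first order as $P^1,\ldots,P^q$, and
let $P^{q+1}=\emptyset$. The paths that contain a given node have consecutive
indices. So the sets $B^k=P^k\setminus P^{k+1}$ partition the band according to
the last path that contains each node. The set $A^k=P^k\cap P^{k+1}$ is closed
under taking ancestors in the band, so it lies above $B^k$.

We eliminate $B^1,\ldots,B^q$ in turn. Suppose that before step $k$ the current
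Schur complement $G$ vanishes at incomparable pairs. Let $u\in B^k$ be comparable
to a remaining node $w$. Both lie on some path $P^j$, and $j\le k$. The last path
containing $w$ has index at least $k$, so $w\in P^k$. Thus the rows $B^k$ of $G$
are supported on $P^k$.

Write $A=A^k$ and $B=B^k$, and order $B$ by increasing height. Step $k$ computes
\[
G_{BB}=R_{BB}^T\Lambda_BR_{BB},\qquad
R_{BA}=\Lambda_B^{-1}R_{BB}^{-T}G_{BA},
\]
and subtracts $R_{BA}^T\Lambda_BR_{BA}$ from $G_{AA}$. The new rows of $R$ have
the pattern of $\cA_t$. Since $A$ is a path, the new Schur complement again
vanishes at incomparable pairs. By Lemma~\ref{l-dense} the step costs
$O(\mu(h,h,h))$.

The matrix $I-R$ is nilpotent, so $R^{-1}=\sum_{j\ge0}(I-R)^j\in\cA_t$. The rows
of $R$ indexed by $P^k$ are supported on $P^k$. Hence
$(R^{-1})_{P^kP^k}=(R_{P^kP^k})^{-1}$. These $q$ triangular inversions give all
entries of $R^{-1}$.
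\end{proof}

\section{Border rank}\label{a-tensor}
The border rank $\brk\cT$ is the least $\rho$ such that $\cT$ is a limit of
complex tensors of rank at most $\rho$. It does not increase when the arguments
of $\cT$ are restricted to subspaces. We use two standard
facts~\cite[Ch.~15 and~20]{BCS}. First, the tensors of a given format with border
rank at most $\rho$ are the common zeros of a set of polynomials. Second,
by~\cite{Bini},
\begin{equation}\label{e-bini}
\lim_{t\to\infty}\left(\rk\cT^{\otimes t}\right)^{1/t}\le\brk\cT.
\end{equation}

\subsection{Third derivatives}
The next lemma is a form of the arguments in~\cite{S73,BS}.

\begin{lemma}\label{l-deriv}
Let $f$ be real analytic on a connected open set $\mathcal D$. If $f$ is computed
at cost $\tau$ on a nonempty open subset, then $\brk\nabla^3f(x)=O(\tau)$ for all
$x\in\mathcal D$.
\end{lemma}
\begin{proof}
Take the sign tests in order. A tested value either vanishes on the current open
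set, or has a constant nonzero sign on a smaller nonempty open set. After at most
$\tau$ such restrictions, the algorithm follows one sequence of operations on a
nonempty open set $\mathcal D'$.

Differentiate this sequence in reverse mode. Each operation adds at most two
partial derivatives, two products, and two sums. So $\nabla f$ is computed on
$\mathcal D'$ by $\tau'=O(\tau)$ operations of the allowed kind.

Fix a point of $\mathcal D'$, and let primes denote derivatives with respect to
the inputs at that point. For an operation $z=\phi(z_1,z_2)$ and directions
$\xi,\eta$, the chain rule gives
\[
z''[\xi,\eta]=\sum_{i=1}^2\partial_i\phi\;z_i''[\xi,\eta]
+\sum_{i=1}^2z_i'[\xi]\Big(\sum_{j=1}^2\partial_i\partial_j\phi\;z_j'[\eta]\Big).
\]
The inputs have zero second derivative. By induction, the second derivatives of
all computed values lie in the span of $2\tau'$ bilinear forms of rank at most
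one. This includes the components of $\nabla f$, so $\rk\nabla^3f\le2\tau'$ on
$\mathcal D'$.

Let $\psi$ be a polynomial that vanishes on all tensors of border rank at most
$2\tau'$. The analytic function $\psi(\nabla^3f(x))$ vanishes on $\mathcal D'$,
and hence on $\mathcal D$. Therefore $\brk\nabla^3f(x)\le2\tau'$ on $\mathcal D$.
\end{proof}

\subsection{Direct sums}
The last lemma is Sch\"onhage's argument~\cite{Sch}, applied to equal rectangular
summands.

\begin{lemma}\label{l-sum}
We have $\brk(q\odot\langle a,b,c\rangle)\ge qM(a,b,c)$.
\end{lemma}
\begin{proof}
Let $\cT=\langle a,b,c\rangle$, let $\rho=\rk(q\odot\cT)\ge q$, and let
$k=\lceil\rho/q\rceil\le2\rho/q$. The tensor $q\odot\cT$ is obtained from
$kq\odot\langle1,1,1\rangle$ by linear substitutions. Taking the tensor product
with $\cT^{\otimes j}$ gives
\[
\rk(q\odot\cT^{\otimes(j+1)})\le\rk(kq\odot\cT^{\otimes j})
\le k\rk(q\odot\cT^{\otimes j}).
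\]
Thus $\rk\cT^{\otimes j}\le qk^j$ for all $j$. Since
$\cT^{\otimes j}=\langle a^j,b^j,c^j\rangle$, we get $M(a,b,c)\le k$, and so
\[
\rk(q\odot\langle a,b,c\rangle)\ge\tfrac12\,qM(a,b,c).
\]
Apply this inequality to
$(q\odot\cT)^{\otimes t}=q^t\odot\langle a^t,b^t,c^t\rangle$. By \eqref{e-M}, the
rank of this tensor is at least $\frac12(qM(a,b,c))^t$. Taking $t$th roots and
using \eqref{e-bini} completes the proof.
\end{proof}

\end{document}
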